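# A Short Proof of the Equivalence between Auxiliary-Input One-Way Functions and Hardness of Learning with a Target Sampling Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nanashima (2020) proved that auxiliary-input one-way functions exist if and only if polynomial-size circuits are hard to learn for a learner that is given a circuit sampling the target. That proof quotes the theorem of Håstad, Impagliazzo, Levin and Luby (HILL) against uniform adversaries, which contains most of the difficulty. We give a short proof of the whole equivalence that quotes only the inequalities of Chebyshev and Hoeffding.

One direction is a single union bound. For the other, we replace the hardest part of the HILL theorem, the uniform reduction, by a covering argument. We keep a list of inverting circuits, randomize the Goldreich–Levin bit on the values that the list fails to invert, and use the learner to extend the list. No hard-core lemma, min-max theorem or estimation of probabilities is needed.

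**Keywords:** PAC learning, auxiliary-input one-way functions, pseudorandom generators, uniform reductions.

## 1. Introduction

When does hardness of learning amount to cryptographic hardness? One-way functions make circuits hard to learn (Valiant, 1984; Goldreich et al., 1986; Håstad et al., 1999), and so do the weaker auxiliary-input one-way functions (Applebaum et al., 2008). The first main theorem of Nanashima (2020, Theorem 5) identifies a learning model in which the latter implication can be reversed. In this model the target is drawn by a circuit that the learner can read.

The existing proof is long for two reasons. The passage from an inverter to a learner goes through a generator, a refuter, a next-bit predictor and a padding argument. The passage from a learner to an inverter rests on the HILL theorem. The simplest proof of HILL that we know, by Mazor and Pass (2023), is for non-uniform adversaries. That is not enough here, since one algorithm must invert for every auxiliary input, without advice about that input.

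In this paper we shorten both passages and prove every cryptographic step that we use. The main observation is that a proposed preimage can be checked. A reduction therefore knows exactly which instances it has already solved, and it can direct the learner at the others.

## 2. Our Results

We use the conventions of Nanashima (2020). The size $|C|$ of a circuit counts all gates, including inputs and outputs. The class $\mathsf{SIZE}[n^2]$ consists of the $n$-input Boolean circuits of size at most $n^2$. Its members have descriptions of length $s(n)$, where $n\le s(n)\le\mathsf{poly}(n)$, and invalid descriptions denote the constant $0$. We write $U_n$ for a uniform $n$-bit string and PPT for probabilistic polynomial time. Length and sample-size functions are efficiently computable, as usual.

### 2.1. The Learning Model and the Equivalence

**Definition 1 (Ostrovsky and Wigderson 1993)** *Let $\{f_z\}_{z\in\{0,1\}^*}$ be a family of functions whose input and output lengths are polynomially related to $|z|$, with $f_z(x)$ computable from $(z,x)$ in polynomial time. It is an auxiliary-input one-way function (AIOWF) if for every PPT algorithm $B$ there is an infinite set of strings $z$ on which*
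$$\Pr_{x,B}\big[f_z(B(z,f_z(x)))=f_z(x)\big]$$
*is negligible in $|z|$, where $x$ is uniform.*

Nanashima writes "non-empty" for this set. We read it as infinite, since negligibility says nothing about a finite set.

**Definition 2 (Nanashima 2020)** *The class $\mathsf{SIZE}[n^2]$ is weakly PAC learnable with a target sampling circuit (TSC) if there are a PPT algorithm $L$ and functions $m,1/\gamma\le\mathsf{poly}(n)$ with the following property. Take any $n$, any circuit $C$ with $s(n)$ outputs and size at most $s(n)^2$, and any distribution $D$ on $\{0,1\}^n$. Let $F$ be the circuit described by the output of $C$ on a uniform seed, and draw $x_1,\dots,x_m,x^*$ independently from $D$. Then*
$$\Pr\big[L(C,(x_1,F(x_1)),\dots,(x_m,F(x_m)),x^*)=F(x^*)\big]\ge 1/2+\gamma .$$
*In the variant with membership queries, $L$ may also query $F$ before it receives $x^*$.*

We give a new proof of the following two statements.

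**Theorem 3 (Nanashima 2020, Theorem 5)** *An AIOWF exists if and only if $\mathsf{SIZE}[n^2]$ is not weakly PAC learnable with a TSC.*

**Corollary 4 (Nanashima 2020, Corollary 6)** *Membership queries do not affect whether $\mathsf{SIZE}[n^2]$ is weakly PAC learnable with a TSC.*

The proof is unchanged if the exponents in $n^2$ and $s(n)^2$ are replaced by any constants greater than $1$.

### 2.2. Related Work

**Generators from one-way functions.** The closest work is Håstad et al. (1999), whose construction we retain. It isolates a preimage by hashing, as in Valiant and Vazirani (1986), appends the bit of Goldreich and Levin (1989), and hashes many copies together with their seeds. We also use the tree of Goldreich et al. (1986). Lemmas 5 and 6 and Claims 1, 2 and 4 below are adaptations of these known ideas.

The usual analysis replaces the Goldreich–Levin bit by a random bit on a set of inputs defined through preimage sizes. A uniform reduction cannot recognize this set. Håstad et al. overcome this by an intricate hybrid argument. Holenstein (2006) and Haitner et al. (2013) use the uniform version (Holenstein, 2005) of the hard-core lemma of Impagliazzo (1995), and Vadhan and Zheng (2012) use a uniform min-max theorem. Mazor and Pass (2023) obtain their simple proof by concentrating on non-uniform security; see also the exposition of Goldreich (2023).

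Our replacement for this step is Claim 3, which we have not found in the literature. The idea of repeatedly training on unsolved instances comes from boosting and from proofs of the hard-core lemma. Here solutions can be checked, so the weights and votes of those proofs disappear.

**Learning from inversion.** Learning by breaking a cryptographic primitive goes back to Impagliazzo and Levin (1990) and Blum et al. (1994). Our learner combines this idea with Occam's razor (Blumer et al., 1987). Goldberg et al. (2026) survey the area, including white-box learning and AIOWFs.

## 3. Discussion and Future Direction

The table compares our proof with that of Nanashima (2020), completed by one of the later uniform proofs of HILL.

| Step | Earlier route | This paper |
|---|---|---|
| Inverter to learner | Two-stage generator, refuter, next-bit predictor, seed padding | One union bound |
| Size limits on the target and the TSC | A padding lemma | A choice of $n$ |
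| Uniform reduction in HILL | Uniform hard-core lemma or min-max theorem | A growing list and one counting inequality |
| Quoted results | HILL and the construction of pseudorandom functions | Chebyshev's and Hoeffding's inequalities |

We also avoid the random shifts and column-by-column extraction of the constructions from Haitner et al. (2013) to Mazor and Pass (2023). Those constructions are far more efficient than ours, and we make no attempt to optimize polynomials. It would be interesting to know whether a covering argument can reach their parameters. The separate results of Nanashima on hitting set generators and meta-PAC learning are not treated here.

## 4. Proof Techniques and Sketches

The complete proof is in Appendix A.

**From an inverter to a learner.** Take the TSC and the examples as auxiliary input, and invert the map from the seed to the labels. If this succeeds, we obtain a consistent hypothesis, which is almost surely accurate. If it fails, we notice and answer at random. Even an inverse-polynomial success probability thus gives a weak learner.

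**From a learner to an inverter.** A learner distinguishes the output of any length-increasing circuit from random (Claim 1). By hashing, it then distinguishes any samplable distribution $Z$ from any distribution $Z'$ of noticeably larger entropy (Claim 2). The size of the distinguisher does not depend on the cost of sampling $Z'$, so we can use this repeatedly.

To invert $g$, let $Z=(g(x),r,\langle r,x\rangle)$. Form $Z'$ by randomizing the last bit whenever our current list of circuits fails to invert $g(x)$. This never lowers the entropy, and it adds a full bit when $x$ is the only preimage of $g(x)$. While many such inputs remain unsolved, we can therefore distinguish $Z$ from $Z'$.

The two distributions agree on solved inputs, so all of the advantage comes from unsolved ones. Goldreich–Levin decoding solves some of those, and we add the decoder to the list. After polynomially many rounds, almost no uniquely determined input remains unsolved (Claim 3). Hashing reduces general inversion to this case (Claim 4).

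## Appendix A. The Complete Proof

### A.1. Preliminaries

Linear algebra is over $\mathbb F_2$, and $H$ is Shannon entropy in bits. We identify a circuit with its output distribution on a uniform input. As in Nanashima's proof, we use a standard gate-by-gate encoding, in which a constant is hardwired by writing its value into the description. We ignore the exponentially small error in sampling from $[q]=\{1,\dots,q\}$ with coin flips.

Hoeffding's inequality says that a sum of $t$ independent variables in $[0,\lambda]$ falls at least $a$ below its mean with probability at most $\exp(-2a^2/(t\lambda^2))$.

### A.2. Two Standard Lemmas

The first is the leftover hash lemma for independent copies.

**Lemma 5** *Let $(V,W)$ be a pair of fixed-length strings computed from at most $\lambda$ uniform bits. Put $t=3\lambda^5$ and $\Delta=\lambda^4$, and let $(\bar V,\bar W)$ consist of $t$ independent copies. If $h$ is a uniform affine map with $\ell\le tH(W\mid V)-\Delta$ output bits, then $(h,\bar V,h(\bar W))$ is within statistical distance $2e^{-\lambda/6}$ of $(h,\bar V,U_\ell)$.*

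**Proof** Call an outcome $(\bar v,\bar w)$ *heavy* if $\Pr[\bar w\mid\bar v]>2^{-\ell-\Delta/2}$. For a random outcome, $-\log\Pr[\bar w\mid\bar v]$ is a sum of $t$ independent variables in $[0,\lambda]$, and its mean is at least $\ell+\Delta$. By Hoeffding's inequality, heavy outcomes have total probability at most $\exp(-\Delta^2/(2t\lambda^2))=e^{-\lambda/6}$.

Fix $\bar v$. Let $q_a$ be the conditional probability mass of the non-heavy $\bar w$ with $h(\bar w)=a$. Its mean over $h$ does not depend on $a$. The values of $h$ are uniform and pairwise independent, so
$$\operatorname{Var}(q_a)\le 2^{-\ell}\sum_{\bar w\text{ non-heavy}}\Pr[\bar w\mid\bar v]^2\le 2^{-2\ell-\Delta/2}.$$
Hence $\mathbb E\sum_a|q_a-\mathbb Eq_a|\le2^{-\Delta/4}\le e^{-\lambda/6}$. Average over $\bar v$ and add the heavy mass. ∎

The second is the Goldreich–Levin lemma, with Rackoff's proof. For $P:\{0,1\}^n\to\{-1,0,1\}$, write $\widehat P(x)=\mathbb E_r[P(r)(-1)^{\langle r,x\rangle}]$.

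**Lemma 6** *There is a randomized algorithm $\mathrm{GL}$ that, given $\alpha\in(0,1]$ and oracle access to $P$, runs in time $\mathsf{poly}(n/\alpha)$ and outputs any fixed $x$ satisfying $\widehat P(x)\ge\alpha$ with probability at least $\alpha^2/(12n)$.*

**Proof** Take the least $\ell$ with $2^\ell-1\ge2n/\alpha^2$, so that $2^\ell\le6n/\alpha^2$. Choose a uniform $n\times\ell$ matrix $M$ and a uniform $b\in\{0,1\}^\ell$. Set the $i$-th output bit to $0$ exactly when
$$S_i=\sum_{v\ne0}P(Mv+e_i)(-1)^{\langle v,b\rangle}>0,$$
where $e_i$ is the $i$-th unit vector.

The event $b=M^{\mathsf T}x$ has probability $2^{-\ell}$ and is independent of $M$. Given this event, $(-1)^{x_i}S_i$ is a sum of $2^\ell-1$ pairwise independent terms in $[-1,1]$, each of mean $\widehat P(x)$. By Chebyshev's inequality, it is nonpositive with probability at most $1/(2n)$. So all $n$ bits are correct with overall probability at least $2^{-\ell}/2$. ∎

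### A.3. Proof of Theorem 3

#### From a learner to an inverter

In Claims 1–4, assume that $L$ weakly learns $\mathsf{SIZE}[n^2]$ with a TSC and advantage $\gamma$. We allow membership queries, and let $m\le\mathsf{poly}(n)$ bound the total number of examples and queries.

**Claim 1** *There is a PPT algorithm $A$ such that for every circuit $G:\{0,1\}^N\to\{0,1\}^{N+1}$ with $N\ge1$,*
$$\Pr[A(G,G(U_N))=1]-\Pr[A(G,U_{N+1})=1]\ge1/\mathsf{poly}(|G|).$$

**Proof** To *split* an $N$-bit key, apply $G$ to it $N$ times, each time setting aside the last output bit and continuing with the other $N$. The bits set aside form the left child, and the final $N$ bits form the right child. Let $\lambda$ be $|G|$ plus a sufficiently large constant, and let $n=\lambda^3$. A root key $w$ generates a binary tree of keys of depth $\lambda$. For $x\in\{0,1\}^n$, let $F_w(x)$ be the first bit of the leaf addressed by the first $\lambda$ bits of $x$.

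The function $F_w$ has a circuit of size $O(\lambda^3)=O(n)$ in which $w$ appears only as $N$ constants. A circuit $C$ of size $O(s(n))$ copies $w$ into this description. As $\lambda$ is large, these sizes are at most $n^2$ and $s(n)^2$, and $m2^{-\lambda}\le\gamma/2$.

Run $L$ with the TSC $C$, a uniform $w$, and uniform examples and challenge. Accept if it predicts $F_w(x^*)$. Compute keys only when needed and store them, so that no node is split twice. This takes at most $Q=(m+1)\lambda N$ calls to $G$. Let $a_j$ be the acceptance probability when the first $j$ calls are answered by fresh uniform strings.

Then $a_0\ge1/2+\gamma$. When all calls are replaced, distinct leaves have independent uniform labels. The challenge hits a previously used leaf with probability at most $m2^{-\lambda}$, so $a_Q\le1/2+\gamma/2$.

On input $(G,y)$, the algorithm $A$ picks $j\in[Q]$ and runs this experiment. It answers the calls before the $j$-th at random, the $j$-th with $y$, and the rest with $G$. For uniform $y$, it accepts with probability $a_j$. For $y=G(U_N)$, it accepts with probability $a_{j-1}$. Indeed, in the experiment defining $a_{j-1}$, the argument of the $j$-th call consists of uniform bits used nowhere else, because $C$ does not depend on $w$ and labels are read only from leaves. The advantage of $A$ is thus $(a_0-a_Q)/Q\ge\gamma/(2Q)$. ∎

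**Claim 2** *There are a PPT algorithm $T$, a polynomial $p$ and a constant $\lambda_0$ with the following property. Let $Z,Z'$ be circuits with the same input and output lengths, and let $\lambda\ge\max(|Z|,\lambda_0)$. Then $T(1^\lambda,Z,Z')$ outputs a Boolean circuit $d$ of size at most $p(\lambda)$, however large $Z'$ is. If $H(Z')\ge H(Z)+1/\lambda$, then with probability at least $1/p(\lambda)$ this circuit satisfies*
$$\mathbb E\,d(Z)-\mathbb E\,d(Z')\ge1/p(\lambda).$$

**Proof** Let $u\le\lambda$ be the input length, take $t,\Delta$ from Lemma 5, and put $N=tu$. The algorithm $T$ picks $k\in\{0,\dots,N\}$ and affine maps $h,h'$ with $k+1$ and $N-k$ output bits, all uniformly. It forms the circuit
$$G(w_1,\dots,w_t)=\big(h(Z(w_1),\dots,Z(w_t)),\ h'(w_1,\dots,w_t)\big)$$
from $N$ to $N+1$ bits. Next it picks $j\in[t]$ and $\rho\in\{0,1\}^{N-k}$, samples $y_1,\dots,y_{j-1}$ from $Z$, and samples $y_{j+1},\dots,y_t$ from $Z'$. It outputs
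$$d(y)=A\big(G,(h(y_1,\dots,y_{j-1},y,y_{j+1},\dots,y_t),\rho)\big),$$
with random coins for $A$ hardwired. This circuit contains samples of $Z'$ but not its description, so its size is $\mathsf{poly}(\lambda)$.

The entropy assumption says that $tH(Z')\ge tH(Z)+3\Delta$. The value $k=\lceil tH(Z)\rceil+\Delta$ then satisfies
$$k+1\le tH(Z')-\Delta\le N,\qquad N-k\le t(u-H(Z))-\Delta .$$
It is chosen with probability $1/(N+1)$, and we condition on this choice.

Let $b_j$ be the probability that $A(G,(h(y_1,\dots,y_t),\rho))=1$ when the first $j$ samples come from $Z$ and the rest from $Z'$. All probabilities here include the choice of $h,h'$. Apply Lemma 5 twice.

- Take $W=U_u$ and $V=Z(W)$, so that $H(W\mid V)=u-H(Z)$. The lemma for $h'$ shows that $b_t$ is within $2e^{-\lambda/6}$ of $\Pr[A(G,G(U_N))=1]$.
- Take $W=Z'$ and $V$ constant. The lemma for $h$ shows that $b_0$ is within $2e^{-\lambda/6}$ of $\Pr[A(G,U_{N+1})=1]$.

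The gap $\mathbb E\,d(Z)-\mathbb E\,d(Z')$ has mean $(b_t-b_0)/t$. By Claim 1, this is at least $2\delta$ for some $\delta=1/\mathsf{poly}(\lambda)$, once $\lambda_0$ is large. The gap never exceeds $1$, so it is at least $\delta$ with probability at least $\delta$. Choose $p$ to bound both $(N+1)/\delta$ and the size of $d$. ∎

We now give the covering argument. Call $x$ *isolated* for $g$ if it is the only preimage of $g(x)$.

**Claim 3** *There is a randomized algorithm $I$, running in time $\mathsf{poly}(|g|,1/\varepsilon)$, such that for every circuit $g$ with $n\ge1$ inputs and every $\varepsilon\in(0,1)$,*
$$\Pr_{x,I}\big[x\text{ is isolated for }g\text{ and }I(g,\varepsilon,g(x))\ne x\big]\le2\varepsilon .$$

**Proof** For $x,r\in\{0,1\}^n$ and a bit $c$, let $Z(x,r,c)=(g(x),r,\langle r,x\rangle)$. Put
$$\lambda=|Z|+\lceil1/\varepsilon\rceil+\lambda_0,\qquad\alpha=1/p(\lambda),\qquad\eta=\alpha^4/(12n).$$
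The algorithm keeps a list of circuits, initially empty. A string $y$ is *covered* if $g(K(y))=y$ for some $K$ in the list.

> **Algorithm $I$**
>
> **Input:** $g$, $\varepsilon$ and a string $y^*$.
>
> 1. Repeat $R=\lceil1/(\eta\varepsilon)\rceil$ times:
>    - Build the circuit $Z'(x,r,c)$ that outputs $Z(x,r,c)$ if $g(x)$ is covered, and $(g(x),r,c)$ otherwise.
>    - Draw $d\leftarrow T(1^\lambda,Z,Z')$, and write $P_y(r)=d(y,r,0)-d(y,r,1)$.
>    - Add to the list the circuit $K(y)=\mathrm{GL}^{P_y}(\alpha)$, with fresh coins hardwired.
> 2. If $y^*$ is covered, output a preimage found by the list.

Each added circuit has size $\mathsf{poly}(\lambda)$, with a bound independent of the round. Hence $I$ runs in polynomial time.

Let $\mu$ be the fraction of $x$ such that $x$ is isolated and $g(x)$ is uncovered. Consider a round that starts with $\mu\ge\varepsilon$. The first two components $(y,r)$ have the same distribution in $Z$ and $Z'$. Given them, the last bits are identically distributed if $y$ is covered. If $y$ is uncovered, the last bit has entropy $1$ in $Z'$. In $Z$ it has entropy at most $1$, and entropy $0$ if $y$ has a single preimage. By the chain rule,
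$$H(Z')-H(Z)\ge\mu\ge1/\lambda .$$

By Claim 2, with probability at least $\alpha$ the circuit $d$ satisfies
$$\alpha\le\mathbb E\,d(Z)-\mathbb E\,d(Z')=\tfrac12\,\mathbb E_x\big[\mathbf 1[g(x)\text{ is uncovered}]\cdot\widehat{P_{g(x)}}(x)\big].$$
The equality follows from $d(y,r,b)-\mathbb E_c\,d(y,r,c)=\frac12(-1)^bP_y(r)$. For such a $d$, at least an $\alpha$ fraction of all $x$ have $g(x)$ uncovered and $\widehat{P_{g(x)}}(x)\ge\alpha$. By Lemma 6, each of these has $K(g(x))=x$ with probability at least $\alpha^2/(12n)$. So the round increases $\Pr_x[g(x)\text{ is covered}]$ by at least $\eta$ in expectation.

The covered fraction never decreases and is at most $1$. Moreover, if the final value $\mu_R$ is at least $\varepsilon$, then every round started with $\mu\ge\varepsilon$. Summing the expected increases gives
$$1\ge R\eta\Pr[\mu_R\ge\varepsilon].$$
Thus $\Pr[\mu_R\ge\varepsilon]\le\varepsilon$ and $\mathbb E\mu_R\le2\varepsilon$. The list does not depend on $y^*$, so $\mathbb E\mu_R$ is the probability in the claim. ∎

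**Claim 4** *There is a PPT algorithm that, given any circuit $f$ with $n\ge1$ inputs and $y=f(U_n)$, finds a preimage of $y$ with probability at least $1/(16(n+1))$.*

**Proof** Choose $i\in[n+1]$, an $i\times n$ matrix $M$ and $v\in\{0,1\}^i$ uniformly. Put $g(x)=(f(x),Mx)$ and $\varepsilon=1/(8(n+1))$, and output $I(g,\varepsilon,(y,v))$.

The sets $X_i=\{x:2^{i-2}<|f^{-1}(f(x))|\le2^{i-1}\}$ partition $\{0,1\}^n$. Fix $i$. By a union bound, each $x\in X_i$ is isolated for $g$ with probability at least $1/2$ over $M$. Claim 3 gives
$$\Pr_{x,M,I}\big[x\in X_i\text{ and }I(g,\varepsilon,g(x))=x\big]\ge\tfrac12\Pr[U_n\in X_i]-2\varepsilon .$$

Fix $M$ and the coins of $I$. The strings $x$ counted on the left have distinct values $g(x)$. The query $(y,v)$ equals each such value with probability $|f^{-1}(f(x))|\,2^{-n-i}\ge2^{-n}/4$, and the algorithm then succeeds. Averaging over $M$, the coins and $i$, the success probability is at least
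$$\frac14\Big(\frac1{2(n+1)}-2\varepsilon\Big)=\frac1{16(n+1)}.\qquad∎$$

Given any family $\{f_z\}$ as in Definition 1, compile $f_z$ into a circuit and apply Claim 4. This inverts $f_z$ with inverse-polynomial probability for every $z$. Hence a learner, even one with membership queries, rules out AIOWFs.

#### From an inverter to a learner

**Claim 5** *If no AIOWF exists, then $\mathsf{SIZE}[n^2]$ is weakly PAC learnable with a TSC, without membership queries.*

**Proof** For $z$ encoding a TSC $C$ and examples $x_1,\dots,x_m$, let
$$f_z(w)=(F_w(x_1),\dots,F_w(x_m)),$$
where $F_w$ is now the circuit described by $C(w)$. Pad the input with ignored bits and the output with zeros, so that both have length $|z|$. For malformed $z$, let $f_z$ be constant.

Since this family is not an AIOWF, some PPT algorithm $B$ has no infinite set of auxiliary inputs on which its success is negligible. For some $c$, it then succeeds with probability at least $|z|^{-c}$ on all but finitely many $z$. Otherwise we could choose a counterexample for each $c$, with increasing lengths, and obtain such a set. We let $B$ handle the finitely many exceptions by exhaustive search.

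The learner takes $m=4s(n)+m_0$ examples, for a constant $m_0$ chosen below, and runs $B$ on $z$ and the labels. If $B$ returns a valid preimage $w'$, the learner predicts $F_{w'}(x^*)$. Otherwise it outputs a random bit.

Given $z$, the labels are distributed as $f_z$ on a uniform input. Also $|z|\le\mathsf{poly}(m)$. So $B$ succeeds with probability at least $1/q(m)$, for a polynomial $q$ that does not depend on $m_0$.

Let $\beta$ be the probability that some circuit in the class fits all the labels but has error greater than $1/4$ under $D$. By a union bound, $\beta\le2^{s(n)}(3/4)^m\le0.9^m$. The advantage of the learner is therefore at least
$$\frac14\Big(\frac1{q(m)}-\beta\Big)-\frac\beta2\ \ge\ \frac1{4q(m)}-0.9^m\ \ge\ \frac1{8q(m)}$$
for every $n$, once $m_0$ is large enough. ∎

Claims 4 and 5 prove Theorem 3. The first allows membership queries and the second uses none, so they also prove Corollary 4. ∎
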